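# Parsimony Determines the Stable Index of the Harmonic Mean Estimator in Bayesian Phylogenetics

Claude

*Autonomous unpublished manuscript*

**Abstract:** The harmonic mean estimator of a marginal likelihood has been widely used in phylogenetics, but its α-stable limit theory has been worked out only for simpler models. We compute the index α for complete sequence alignments, under reversible substitution models whose rates are bounded away from zero and infinity, and under priors of gamma–Dirichlet type. The inverse likelihood has a regularly varying posterior tail of index $\alpha=1+1/d$, where $d$ is the value of a fractional parsimony problem. If $d>1$, the estimator based on $n$ independent draws has a stable limit and converges at rate $n^{-1/(d+1)}$, up to a power of $\log n$.

When all binary trees are admitted, the index has a closed form. Let $D$ be the largest number of differences between two of the sequences. Then $\alpha=1+1/D$ for clock trees with independent exponential waiting times. For independent exponential branch lengths $\alpha=1+2/D$ if the data are binary, or are DNA sequences from at least 98 taxa; this formula can fail for five taxa. For the compound Dirichlet prior with unit shape parameters, $\alpha-1$ is the reciprocal of the worst parsimony score of any tree.

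**Key words and phrases:** Alpha stable, harmonic mean, marginal likelihood, Newton polyhedron, parsimony, phylogenetics.

## 1. Introduction

Bayesian comparison of evolutionary models rests on the marginal likelihood $f(x)=\int L\,d\pi_0$ of an alignment $x$, where $L$ is the likelihood and $\pi_0$ is a prior on trees and branch lengths. Given draws $\theta_j$ from the posterior $\pi$, the *harmonic mean estimator* (HME) of Newton and Raftery (1994) is $1/\bar Y_n$, where

$$\bar Y_n=\frac1n\sum_{j\le n}Y_j,\qquad Y_j=\frac1{L(\theta_j)},\qquad \mathrm E\,Y_j=\mu=\frac1{f(x)}. \tag{1.1}$$

Its poor performance on trees is well documented (Lartillot and Philippe (2006); Xie et al. (2011); Fourment et al. (2020)), and is commonly attributed to infinite variance.

Wolpert and Schmidler (2012) gave a quantitative account of such failures. In normal and gamma examples they showed that $\bar Y_n$ has a stable limit of index $\alpha\in(1,2)$, with error of order about $n^{-\epsilon}$ for $\epsilon=1-1/\alpha$. For conjugate families they used a normal approximation to obtain $\alpha=1+\beta/r$, with $r$ observations and prior sample size $\beta$. They appealed to the Bernstein–von Mises theorem for other models. Phylogenetics is the application that motivates their warning, but they treat no phylogenetic model, and we know of no later calculation of $\alpha$ for one.

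We ask what $\alpha$ is for a given alignment. A normal approximation cannot decide this, because the tail of $Y_j$ comes from the boundary where branch lengths, and with them the likelihood, vanish. The answer is combinatorial. Suppose there are $m$ sequences, the substitution rates are bounded away from zero and infinity, and every binary tree has positive prior probability. Let $D$ be the largest Hamming distance between two sequences, and $\ell^*$ the largest parsimony score of any tree.

| Prior | Index α |
|---|---|
| Clock trees, independent exponential waiting times | $1+1/D$ |
| Total length gamma with shape $b$, proportions Dirichlet$(a)$, $b\le a$ | $1+b/\ell^*$ |
| Independent gamma branch lengths with shape $a$ | $1+2a/D$ |

The last line is exact for two states, for DNA with $m\ge98$, and under a simple condition on triples of sequences. In every case it gives $\alpha-1$ to within a factor $(2m-3)/(2m-2)$. Neither the scale of the prior nor the substitution rates appear.

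We borrow several tools. Likelihoods on short branches have long been related to weighted parsimony (Felsenstein (1981); see also Pachter and Sturmfels (2004)). Reading the asymptotics of an integral from a Newton polyhedron goes back to Varchenko (1976), and Borinsky et al. (2023) use the associated cone decompositions to evaluate marginal likelihoods. Theorem 1 adapts that method to the zero set of a phylogenetic likelihood. Labeling each ancestor by one of its descendants is the *lifting* of Wang, Jiang and Lawler (1996), which Wang and Gusfield (1997) analyzed by averaging. Our main contribution is the exact solution of the resulting optimization over all trees, particularly Theorem 2.

Section 2 derives the tail and the limit law. Section 3 evaluates the index for the three families of priors. Section 4 proves Theorem 2, and Section 5 discusses the scope of the results.

## 2. Stable Laws for Trees

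The data are $m\ge3$ sequences of length $r$ over an alphabet of $q$ states. They have no missing entries and are not all identical. Write $H$ for Hamming distance and $D$ for its maximum over pairs of observed sequences.

Sites evolve independently under a reversible rate matrix $Q$, with stationary law $\phi$ and transition matrices $P(t)=e^{tQ}$. The matrix $Q$ may be fixed, or may have a prior independent of the other parameters. In either case its off-diagonal entries lie between two positive constants.

The tree $T$ ranges over a finite set, each member of which has positive prior probability. Its edge lengths are sums $t_e=\sum_{i\in I_e}s_i$ of coordinates $s\in(0,\infty)^N$. We consider two cases.

- For *unrooted* binary trees, $N=2m-3$ and $I_e=\{e\}$.
- For *clock* trees, $T$ is a rooted binary tree with its mergers ranked in time, and $N=m-1$. The coordinate $s_i$ is the time interval that ends at the $i$th merger, looking back from the leaves, and $I_e$ lists the intervals spanned by $e$.

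Writing $|s|=\sum s_i$, we take the prior density of $s$ given $T$ to be proportional to

$$|s|^{\,b-Na}\prod_{i\le N}s_i^{a-1}e^{-\lambda_is_i},\qquad a>0,\quad 0<b\le Na,\quad\lambda_i>0. \tag{2.1}$$

If $b=Na$, the $s_i$ are independent gamma variables. If the $\lambda_i$ are equal, $|s|$ is gamma with shape $b$ and $s/|s|$ is Dirichlet.

A *labeling* assigns a sequence to each internal node. A *change* is a pair consisting of an edge and a site at which the ends of that edge differ. The likelihood is a sum over labelings. Each term is a product, over sites, of $\phi$ at a root and of one entry of $P(t_e)$ for each edge.

Given a labeling, charge each change on $e$ to some coordinate in $I_e$, and let $\kappa_i$ count the changes charged to $i$. Let $K_T$ be the finite set of vectors $\kappa$ obtainable in this way. Define

$$d_T=\min_{\kappa\in\operatorname{conv}K_T}\max\Big\{\frac{\max_i\kappa_i}{a},\ \frac{\sum_i\kappa_i}{b}\Big\},\qquad d=\max_Td_T. \tag{2.2}$$

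Thus one seeks a randomized reconstruction of the ancestors that has few changes in total and spreads them evenly. Since some site is variable, $d>0$.

For $w\in[0,\infty)^N$ put

$$W_T(w)=\min_{\kappa\in K_T}\langle\kappa,w\rangle,\qquad c(w)=a|w|-(Na-b)\min_iw_i.$$

The function $W_T$ is a weighted parsimony score. The function $c$ is convex, and $c(w)=b\min w+a\sum_i(w_i-\min w)$. Hence $\Omega=\{w\ge 0:c(w)\le1\}$ is the convex hull of $0$, the unit vectors divided by $a$, and $(1,\dots,1)/b$. The minimax theorem now gives

$$d_T=\max_{w\in\Omega}W_T(w). \tag{2.3}$$

Let $k$ be the largest dimension of the sets $\{w\in\Omega:W_T(w)=d\}$ as $T$ varies.

**Theorem 1.** *Under the assumptions of this section, with $\alpha=1+1/d$, there is a constant $C\in(0,\infty)$ such that*

$$\pi_0(L<\delta)\sim C\,\delta^{1/d}\Big(\log\frac1\delta\Big)^k,\qquad \pi(1/L>y)\sim\frac{C\mu}{d+1}\,y^{-\alpha}(\log y)^k \tag{2.4}$$

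*as $\delta\downarrow0$ and $y\to\infty$. If $d>1$ and the $\theta_j$ are independent posterior draws, then*

$$n^{\epsilon}(\log n)^{-k/\alpha}\,(\bar Y_n-\mu),\qquad \epsilon=\frac1{d+1}, \tag{2.5}$$

*converges in distribution to a nondegenerate, fully skewed α-stable law with mean zero.*

**Proof.** Fix $T$ and $Q$, and set $\xi_i=s_i/(1+s_i)$. As $t\downarrow0$ we have $P_{gg'}(t)/t\to Q_{gg'}>0$ for states $g\ne g'$. As $t\to\infty$ we have $P_{gg'}(t)\to\phi_{g'}>0$ for all $g,g'$. Therefore $P_{gg}(t_e)$, and $P_{gg'}(t_e)/\sum_{i\in I_e}\xi_i$ for $g\ne g'$, extend to positive continuous functions of $\xi\in[0,1]^N$. Expanding the likelihood gives

$$L=\sum_{\kappa\in K_T}F_\kappa(\xi)\prod_i\xi_i^{\kappa_i}, \tag{2.6}$$

where each $F_\kappa$ is continuous, and is bounded above and away from zero uniformly in $Q$.

The prior density of $w=(-\log\xi_i)_i$ is $h(\xi)\,|\xi|^{b-Na}\prod_i\xi_i^a$, where

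$$h(\xi)\propto(|s|/|\xi|)^{b-Na}\prod_i(1+s_i)^{a+1}e^{-\lambda_is_i}.$$

The ratio $|s|/|\xi|$ is at least one and tends to one at the origin. So $h$ extends continuously to $[0,1]^N$ and is positive on $[0,1)^N$.

Divide $[0,\infty)^N$ into finitely many full-dimensional simplicial cones such that, on each, a single $\kappa^0$ attains $W_T(w)$ and a single index $i_0$ attains $\min w$. Fix one cone, with generators $v_1,\dots,v_N$ scaled so that $c(v_j)=1$. Write $w=\sum_j\tau_jv_j$ and $z_j=e^{-\tau_j}$. By (2.3), $\omega_j=W_T(v_j)\le d$.

Each of $\xi_i$, $\xi_i/\xi_{i_0}$ and $\prod_i\xi_i^{\kappa_i-\kappa_i^0}$ is a product of nonnegative powers of the $z_j$. On this cone, then,

$$L=A(z)\,e^{-\sum\omega_j\tau_j},\qquad\text{and the prior density of $\tau$ is }B(z)\,e^{-\sum\tau_j}.$$

Here $A$ and $B$ are continuous on $[0,1]^N$, and $|\log A|\le M$ for a constant $M$ independent of $Q$. Moreover $B>0$ on $[0,1)^N$, because every coordinate is positive in some generator. The contribution of the cone to $\pi_0(L<e^{-u}\mid T,Q)$ is

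$$\mathrm E\Big[B(z)\,\mathbf 1\Big\{\sum_j\omega_j\tau_j>u+\log A(z)\Big\}\Big], \tag{2.7}$$

where the $\tau_j$ are now independent standard exponential variables.

Let $J=\{j:\omega_j=d\}$. If $J$ is empty, Chernoff's bound makes (2.7) $o(e^{-u/d})$. Otherwise write $(\tau_j)_{j\in J}=\Gamma\eta$, where $\Gamma$ is gamma with shape $|J|$ and $\eta$ is independent of $\Gamma$ and uniform on the simplex. Put $S=\sum_{j\notin J}\omega_j\tau_j$, and condition on $\eta$ and $(\tau_j)_{j\notin J}$.

On the event in (2.7) we have $\Gamma\ge(u-S-M)/d$, so $z_j\to0$ for $j\in J$ as $u\to\infty$. Let $A_0$ and $B_0$ be the corresponding limits of $A$ and $B$. The conditional expectation, divided by $\mathsf P(\Gamma>u/d)$, then tends to $B_0A_0^{-1/d}e^{S/d}>0$.

Since $e^\gamma\,\mathsf P(\Gamma>\gamma)$ is nondecreasing in $\gamma$, this ratio is at most $e^{(S+M)/d}\sup B$. That bound does not depend on $Q$, and it is integrable because $\omega_j<d$ for $j\notin J$. By dominated convergence, (2.7), averaged over $Q$, is asymptotic to a positive multiple of $u^{|J|-1}e^{-u/d}$.

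The points of the cone in $\{w\in\Omega:W_T(w)=d\}$ form the simplex with vertices $v_j$, $j\in J$, whose dimension is $|J|-1$. Summing over cones and trees proves the first half of (2.4).

For the second half, write $\Psi(\delta)=\pi_0(L<\delta)$. Then

$$\pi(L<\delta)=\mu\Big\{\delta\Psi(\delta)-\int_0^\delta\Psi\Big\}\sim\frac{\mu\,\delta\,\Psi(\delta)}{d+1}.$$

Finally we use the classical limit theorem (Feller (1971, XVII.5)). If independent, identically distributed $Y_j\ge0$ have a regularly varying tail of index $\alpha\in(1,2)$, and $n\mathsf P(Y_j>b_n)$ has a finite positive limit, then $n(\bar Y_n-\mu)/b_n$ has a fully skewed stable limit with mean zero. Taking $b_n=(n\log^kn)^{1/\alpha}$ gives (2.5). ∎

By the delta method the HME itself has the same limit, multiplied by $-\mu^{-2}$. The proof uses the substitution model only through (2.6), so it also covers a fixed finite mixture of positive rates across sites.

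For a fixed unrooted tree, (2.2) is a linear program with $O(rmq^2)$ variables, namely the joint laws of the states at the ends of each edge at each site. This is because consistent edge marginals on a tree extend to a joint law.

### 2.1. Dependent draws

Dependence can improve the exponent only slightly. Let the $\theta_j$ have *any* joint law with marginals $\pi$. Put $E=\{L<f(x)/2n\}$, so that $n\pi(E)\le\pi_0(E)/2$. The variable $\bar Y_n/\mu-1$ has mean zero, so its mean absolute value is at least twice its integral over the event that some $\theta_j$ lies in $E$. Therefore

$$\mathrm E\big|\bar Y_n/\mu-1\big|\ \ge\ 2\{\pi_0(E)-n\pi(E)\}\ \ge\ \pi_0(E)\ \asymp\ n^{-1/d}(\log n)^k. \tag{2.8}$$

This is in the spirit of the importance sampling bounds of Chatterjee and Diaconis (2018).

Conversely, suppose that $d>1$ and that the draws form a stationary reversible chain with spectral gap $\gamma>0$. Truncating at $b_n$ gives

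$$\mathrm E|\bar Y_n-\mu|\le2\,\mathrm E[Y;Y>b_n]+\Big(\frac{2\,\mathrm E[Y^2;Y\le b_n]}{\gamma n}\Big)^{1/2}=O(b_n/n).$$

For all such chains the exponent of the mean absolute error thus lies between $1/(d+1)$ and $1/d$.

## 3. Three Families of Priors

Throughout this section, every binary tree of the relevant kind has positive prior probability.

### 3.1. Example 1: clock trees

Let the waiting times be independent exponentials, as in Kingman's coalescent with a fixed population size. Then $a=1$ and $b=N$, so $d_T$ is the minimum of $\max_i\kappa_i$ over $\operatorname{conv}K_T$.

Label each internal node with the sequence of its left child. The edge to its right child carries at most $D$ changes, which we charge to the interval just below the node. Different nodes use different intervals, so $d_T\le D$.

Now take a tree whose first merger joins two sequences at distance $D$. Every labeling puts at least $D$ changes on their two edges, and all of these must be charged to $s_1$. Hence

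$$d=D,\qquad\alpha=1+\frac1D. \tag{3.1}$$

### 3.2. Example 2: compound Dirichlet priors

Take unrooted trees with $b\le a$. This includes the compound Dirichlet prior of Rannala, Zhu and Yang (2012) with unit shape parameters. The second term in (2.2) now dominates the first, so $d_T=\ell_T/b$, where $\ell_T$ is the ordinary parsimony score of $T$. Thus

$$\alpha=1+\frac b{\ell^*},\qquad\ell^*=\max_T\ell_T. \tag{3.2}$$

If the topology is fixed, $\ell^*$ is replaced by its score.

Let $\bar H$ be the mean pairwise distance. Some matching of $\lfloor m/2\rfloor$ pairs of taxa has total distance at least $\lfloor m/2\rfloor\bar H$, and some tree makes all of these pairs sisters. Therefore $\ell^*\ge\lfloor m/2\rfloor\bar H$. For a given $\bar H$, this prior makes $\alpha-1$ fall at least as fast as $1/m$.

### 3.3. Example 3: independent branch lengths

Take unrooted trees with $b=Na$; exponential branch lengths have $a=1$. By (2.3),

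$$a\,d=\max_T\ \max_{w\ne0}\ \frac{W_T(w)}{|w|}. \tag{3.3}$$

Let $R$ be the largest number of sites at which some three of the observed sequences show three different states.

**Theorem 2.** *For independent gamma branch lengths of shape $a$, with every unrooted binary topology admitted,*

$$\frac D2\ \le\ a\,d\ \le\ \frac D2\cdot\frac{2m-2}{2m-3}. \tag{3.4}$$

*The lower bound is attained, so that $\alpha=1+2a/D$, if either*

*(i) $m\ge2+3(q-2)2^q$, or*

*(ii) $(m-2)(D-R)\ge4D$.*

*If (ii) holds strictly and only one pair of taxa is at distance $D$, then $k=0$. In that case the posterior probability that this pair are sisters, given $1/L>y$, tends to one as $y\to\infty$.*

Condition (i) always holds for two states, and reads $m\ge98$ for DNA. Condition (ii) holds if $m\ge10$ and $R\le D/2$.

Some condition is needed. If $m\le q$ and all taxa differ at every site, each site requires $m-1$ changes, and constant weights attain the upper bound in (3.4).

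The formula $\alpha=1+2a/D$ can fail even when $m>q$. On the tree $((1,2),3,(4,5))$, take the following twelve DNA sites.

- At two sites only taxa 1 and 2 agree, and at two more only taxa 4 and 5 agree.
- At the other eight, the agreeing pairs are exactly $\{3,i\}$ and $\{i',j\}$. Here $i\ne3$, the taxon $i'$ is the sister of $i$, and $j$ belongs to the other sister pair. Each of the eight choices of $(i,j)$ is used once.

Every pair agrees at exactly two sites, so $D=10$. Every site needs three changes: the first four show four states, and at the others the paths joining the two agreeing pairs overlap. With seven edges this gives $ad\ge36/7>D/2$.

### 3.4. Long alignments

If the sites are independent and identically distributed, then $D/r\to p$ almost surely, where $p$ is the largest probability that two taxa differ at a site. Suppose $p>0$. Then $r(\alpha-1)\to1/p$ in Example 1. In Example 3, $r(\alpha-1)\to2a/p$ whenever (i) holds, or (ii) holds eventually. The form $\alpha\approx1+\beta/r$ therefore survives, but $\beta$ no longer measures how concentrated the prior is, since it does not depend on the $\lambda_i$.

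Condition (ii) holds eventually for Jukes–Cantor DNA data from any fixed tree with $m\ge10$ and positive branch lengths. To see this, take three taxa. Each independently either retains the state at their median node or is redrawn uniformly. All three differ with probability $\frac38\mathsf P(\text{at most one retains})$. The first two differ with probability $\frac34\mathsf P(\text{not both retain})$, which is more than twice as large. Hence $\lim R/D<1/2$.

## 4. Spreading Changes over a Tree

We now prove Theorem 2. For the lower bound, make two sequences at distance $D$ sisters, give their two edges weight one, and give all other edges weight zero. Then $W_T(w)\ge D$ and $|w|=2$.

For the upper bounds, fix $T$ and $w$. The *cost* of a labeling is its weighted number of changes. The expected cost of any random labeling is an upper bound for $W_T(w)$.

### 4.1. Random lifting

Let $w_0$ be the smallest edge weight. Insert a root on an edge of that weight, and give both halves weight $w_0$. The rooted tree has $m-1$ internal nodes and total weight $|w|+w_0$. By the triangle inequality, deleting the root from a labeling does not increase its cost.

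Let each internal node pick one of its two children by an independent fair coin, and copy that child's label. Every label is then an observed sequence. An edge carries no changes if its lower end is picked, and at most $D$ otherwise. So each edge carries at most $D/2$ changes on average, and

$$W_T(w)\le\frac D2\,(|w|+w_0). \tag{4.1}$$

Since $w_0\le|w|/(2m-3)$, this proves (3.4). It remains to save the amount $Dw_0/2$.

### 4.2. Relabeling a node

**Lemma 1.** *Let $\sigma_1,\sigma_2,\sigma_3$ be sequences at pairwise distances at most $D$, and let $\rho$ be the number of sites at which all three differ. There is a random sequence whose expected distances to them are at most $D/2$, $D/2$ and $D$, respectively, and have sum at most $2D-(D-\rho)/2$.*

**Proof.** Let $n_i$ count the sites at which $\sigma_i$ differs from the other two and those two agree. Then $H(\sigma_i,\sigma_j)=n_i+n_j+\rho$.

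Suppose first that $n_1,n_2\le D/2$. Use the majority state wherever there is one. At the other $\rho$ sites, follow $\sigma_2$ with probability $\vartheta$ and $\sigma_1$ otherwise. The expected distances are

$$n_1+\vartheta\rho,\qquad n_2+(1-\vartheta)\rho,\qquad n_3+\rho.$$

The third is at most $D$. Since $n_1+n_2+\rho\le D$, some $\vartheta\in[0,1]$ makes the first two at most $D/2$. The sum is $\frac12\{\sum_{i<j}H(\sigma_i,\sigma_j)+\rho\}\le(3D+\rho)/2$, as required.

Suppose next that $n_1>D/2$. Start from $\sigma_1$, and switch each of those $n_1$ sites to the majority state with probability $D/(2n_1)$. The expected distances are $D/2$, $H(\sigma_1,\sigma_2)-D/2$ and $H(\sigma_1,\sigma_3)-D/2$, each at most $D/2$. The case $n_2>D/2$ is symmetric. ∎

Let $u$ be an internal node other than the root. Let $\sigma_1,\sigma_2$ be the lifted labels of its children, and $\sigma_3$ that of its sibling. Write $\rho_u\le D$ for the count $\rho$ of this triple.

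If the parent of $u$ picks the sibling, the parent's label is $\sigma_3$, and we may relabel $u$ by Lemma 1. Let $w_1,w_2$ be the weights of the edges below $u$, and $w_3$ the weight of the edge above. All three are at least $w_0$, so these edges then have expected cost at most

$$\frac D2(w_1+w_2)+Dw_3-\frac{w_0}2(D-\rho_u). \tag{4.2}$$

*Two states.* Here $\rho_u=0$. Let $u$ be an internal child of the root, make the root pick its other child, and relabel $u$. One root edge now costs nothing, and $w_3=w_0$. So (4.2) lowers the bound (4.1) by $Dw_0/2$. This proves case (i) for $q=2$.

*The general case.* Put

$$G=\sum_u\mathrm E(D-\rho_u),$$

the sum being over the $m-2$ internal nodes other than the root. Among these nodes, either those of even depth or those of odd depth contribute at least $G/2$. Call that set $U$, and relabel every $u\in U$ that its parent does not pick. No two members of $U$ are adjacent, so these operations involve disjoint sets of edges and do not interfere.

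The parent's coin is independent of the coin at $u$ and of $\sigma_1,\sigma_2,\sigma_3$. With probability $1/2$ it picks $u$, and the three edges at $u$ have expected cost at most $D(w_1+w_2)/2$. Otherwise (4.2) applies. On average, then, they cost at most

$$\frac D2(w_1+w_2+w_3)-\frac{w_0}4\,\mathrm E(D-\rho_u).$$

All other edges still carry at most $D/2$ changes on average. Summing gives

$$W_T(w)\le\frac D2|w|+\frac{w_0}8\,(4D-G). \tag{4.3}$$

Since $G\ge(m-2)(D-R)$, case (ii) follows.

Now suppose that (ii) is strict and the farthest pair is unique. By (4.3), any $w\neq0$ with $W_T(w)=D|w|/2$ has $w_0=0$. Equality must then hold in (4.1). So at any node with positive weight on a child edge, every pair of taxa that can label its two children is at distance $D$.

A node with an internal child admits at least two such pairs of taxa. Hence $w$ is supported on the edges of a sister pair $\{i,j\}$, which is the farthest pair. Then $W_T(w)=D\min(w_i,w_j)$, which forces $w_i=w_j$.

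Thus trees containing this sister pair have a unique maximizer in $\Omega$, and all other trees have $d_T<d$. Applying Theorem 1 to each tree separately proves the last assertion of Theorem 2.

### 4.3. Exploiting a finite alphabet

By (4.3), it remains to show that $G\ge4D$ when $q\ge3$ and (i) holds. Call a connected set of $q$ internal nodes of the rooted tree a *block*. A block has a top node, $q-1$ other nodes, and $q+1$ *inputs*, the children of its nodes that lie outside it.

**Lemma 2.** *The $q-1$ non-top nodes of any block satisfy $\sum_u\mathrm E(D-\rho_u)\ge2^{3-q}D/3$.*

**Proof.** Condition on the coins outside the block. The inputs then carry fixed observed sequences; let $D'\le D$ be the largest distance between two of them.

For a non-top node $u$, its two children and its sibling receive their labels from three distinct inputs. Call a triple of inputs *feasible* if it can arise in this way for some $u$. It then arises with probability at least $2^{2-q}$, because the coins of $u$ and its parent play no part.

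Call two pairs of inputs *linked* if they lie in a common feasible triple. We claim that any two pairs are joined by a chain of links.

If the most recent common ancestor $u$ of a pair $\{i,j\}$ is not the top, then $\{i,j,l\}$ is feasible for every input $l$ at or below the sibling of $u$. So $\{i,j\}$ is linked to $\{i,l\}$, whose common ancestor is the parent of $u$. Repeating this, we reach a pair that straddles the top.

Next consider two straddling pairs $\{i,l\}$ and $\{j,l\}$, so that $i$ and $j$ lie below the same child $u$ of the top. If they lie on opposite sides of $u$, the pairs are linked. If not, both pairs are linked to $\{j',l\}$ for any input $j'$ on the opposite side. Changing one member at a time connects all straddling pairs, which proves the claim.

Suppose that at some site no feasible triple shows exactly two states. Then linked pairs either both agree or both disagree at that site. By the claim, the $q+1$ inputs are all equal or all different there, and the second alternative is impossible with $q$ states. So at each site where the inputs are not all equal, some feasible triple shows exactly two states. There are at least $D'$ such sites.

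If a triple shows exactly two states at $\nu$ sites, its three distances add up to $3\rho+2\nu$. Hence $\rho\le D'-2\nu/3$. Taking expectations and summing,

$$\sum_u\mathrm E\rho_u\le(q-1)D'-\tfrac23\,2^{2-q}D'\le\big(q-1-2^{3-q}/3\big)D. \qquad ∎$$

The internal nodes form a rooted tree with $m-2$ edges, in which each node has at most two children. We extract edge-disjoint blocks from it greedily.

Choose a lowest node with at least $q-1$ remaining edges below it. Each of its branches, counting the edge to the child, has at most $q-1$ edges. If some branch has exactly $q-1$, remove that branch. Otherwise remove both branches, which together have at most $2q-4$ edges. In either case the removed piece is connected, contains a block, and has at most $2q-4$ edges, while the remaining edges stay connected to the root.

Under (i) we have $m-2\ge(2q-4)\cdot3\cdot2^{q-1}$, and $2q-4\ge q-1$. The procedure therefore yields at least $3\cdot2^{q-1}$ edge-disjoint blocks. A non-top node of a block determines the edge to its parent, so these blocks have disjoint sets of non-top nodes. Lemma 2 gives

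$$G\ge3\cdot2^{q-1}\cdot\frac{2^{3-q}D}{3}=4D,$$

which completes the proof of Theorem 2. ∎

## 5. Discussion

For the models considered here, the convergence exponent of the HME is a combinatorial statistic of the alignment, and for two common priors it depends on a single pairwise distance. Take exponential branch lengths and $D=200$, with either condition of Theorem 2 in force. Then $\epsilon=1/101$. Apart from any logarithmic factor, halving the asymptotic error takes $2^{101}$ times as many independent draws. A coalescent prior raises this to $2^{201}$. With fifty taxa at mean distance 100, the compound Dirichlet prior with unit shapes raises it beyond $2^{2500}$.

This confirms, for phylogenetics, the slow convergence that Wolpert and Schmidler (2012) expected, although the mechanism is unrelated to the curvature of the posterior. In the setting of the last part of Theorem 2, the stable law is generated by trees that make the two most dissimilar sequences sisters.

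The results have three limitations. First, they describe $n\to\infty$ for a fixed alignment, and a feasible run need not have reached that regime; only the inequalities in (2.8) are claimed for every $n$. Second, the threshold of 98 taxa is only sufficient, and we have not determined the smallest valid one, which is at least six. Third, we have kept the substitution rates away from zero and infinity. If $Q$ has an independent prior with positive off-diagonal entries but no such bounds, restricting it to a compact set shows that $\pi(1/L>y)$ is still at least a constant multiple of $y^{-\alpha}$. Our values of $\alpha$ are then upper bounds for the tail index.

## References

Borinsky, M., Sattelberger, A.-L., Sturmfels, B. and Telen, S. (2023). Bayesian integrals on toric varieties. *SIAM J. Appl. Algebra Geom.* **7**, 77-103.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* **28**, 1099-1135.

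Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. 2, 2nd edition. Wiley, New York.

Felsenstein, J. (1981). A likelihood approach to character weighting and what it tells us about parsimony and compatibility. *Biol. J. Linnean Soc.* **16**, 183-196.

Fourment, M., Magee, A. F., Whidden, C., Bilge, A., Matsen, F. A. and Minin, V. N. (2020). 19 dubious ways to compute the marginal likelihood of a phylogenetic tree topology. *Systematic Biology* **69**, 209-220.

Lartillot, N. and Philippe, H. (2006). Computing Bayes factors using thermodynamic integration. *Systematic Biology* **55**, 195-207.

Newton, M. A. and Raftery, A. E. (1994). Approximate Bayesian inference with the weighted likelihood bootstrap. *J. Roy. Statist. Soc. Ser. B* **56**, 3-48.

Pachter, L. and Sturmfels, B. (2004). Tropical geometry of statistical models. *Proc. Natl. Acad. Sci. USA* **101**, 16132-16137.

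Rannala, B., Zhu, T. and Yang, Z. (2012). Tail paradox, partial identifiability, and influential priors in Bayesian branch length inference. *Mol. Biol. Evol.* **29**, 325-335.

Varchenko, A. N. (1976). Newton polyhedra and estimation of oscillating integrals. *Funct. Anal. Appl.* **10**, 175-196.

Wang, L. and Gusfield, D. (1997). Improved approximation algorithms for tree alignment. *J. Algorithms* **25**, 255-273.

Wang, L., Jiang, T. and Lawler, E. L. (1996). Approximation algorithms for tree alignment with a given phylogeny. *Algorithmica* **16**, 302-315.

Wolpert, R. L. and Schmidler, S. C. (2012). α-stable limit laws for harmonic mean estimators of marginal likelihoods. *Statist. Sinica* **22**, 1233-1251.

Xie, W., Lewis, P. O., Fan, Y., Kuo, L. and Chen, M.-H. (2011). Improving marginal likelihood estimation for Bayesian phylogenetic model selection. *Systematic Biology* **60**, 150-160.
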